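# A Short Proof of Convergence for Monte Carlo Confidence Regions of Optimal Expected Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Schafer and Stark's theorem that the simulated Bayes risk of an optimal confidence set converges almost surely, uniformly over a polytope Γ of priors. The original proof solves both the exact and the simulated optimization problem, then compares the solutions using a strong law for linear functions of order statistics. We solve neither problem. Sampling a confidence procedure gives a nearly feasible point of the simulated problem, and averaging a simulated solution gives a nearly valid confidence procedure. The only limit theorem of probability we quote is the ordinary law of large numbers. Convergence to the Γ-minimax expected size follows.

## 1 Introduction

Confidence sets with *minimax expected size* (MES) can rarely be written down. Evans et al. (2005), building on Pratt (1961), characterized them through a least favorable prior. Schafer and Stark (2007, 2009) approximate that prior by replacing the Bayes risk with a Monte Carlo estimate. Their main result, Theorem 2 of the 2007 report (hereafter, SS), says that the estimate converges almost surely and uniformly in the prior. This paper proves that theorem and its corollary with no added hypotheses. All numbering and comparisons refer to the 2007 report.

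Most of the work in SS goes into showing that the bias of the estimate vanishes (their Lemmas 1, 5, 6 and 7). They identify the optimal tests by the Neyman-Pearson argument and express the exact risk as an integral of quantiles. They couple the simulated likelihood ratios to uniform order statistics, randomizing at ties, and apply the strong law of Van Zwet (1980). Finally, they exchange an infimum with an integral over the parameter space.

For a single null hypothesis, the quantity being estimated is a multiple of a trimmed mean, and there are other treatments of such quantities. Acerbi and Tasche (2002) give a strong law and point out that the sample threshold itself need not converge. Shapiro (2013) proves consistency for law-invariant convex risk measures. Prashanth and Bhat (2022) combine the variational formula of Rockafellar and Uryasev (2000) with Wasserstein bounds for empirical distributions. Such results could replace Van Zwet's. One would still have to identify both optimal values as trimmed means, and assemble the optimal tests measurably across null hypotheses.

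Our proof omits all of these steps. It uses two known devices instead. The first is that the average of the solutions of a random linear program is feasible for the corresponding expected program. This is standard in online resource allocation; see Devanur et al. (2019, Lemma 2.1), and Faw et al. (2026) for the form using conditional expectations. The second is that a small violation of a convex constraint can be repaired by mixing with a strictly feasible point, as in Robinson (1975). Our contribution is to show that these two devices control the bias by themselves. The two closing steps, a fourth-moment bound and a Lipschitz bound, are the ones SS use (their Lemmas 8 and 9), and we prove each in a few lines.

Section 2 sets out the decision problem. Section 3 defines the simulation and states the convergence theorem. Section 4 settles a point of interpretation by an example, and Section 5 concludes. The proofs are in Section 6.

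## 2 Preliminaries

Let $\{\mathbb P_\theta:\theta\in\Theta\}$ be distributions on $\mathcal X$ with densities $f_\theta$ relative to a σ-finite measure $\mu$. When the parameter is $\theta$, the size of a subset of $\Theta$ is measured by a density $v_\theta$ relative to a measure $\nu$. Both $f_\theta(x)$ and $v_\theta(\eta)$ are jointly measurable.

A *decision function* is a measurable map $d:\Theta\times\mathcal X\to[0,1]$. Its value $d(\eta,x)$ is the probability of including $\eta$ in the confidence set after observing $x$. Fix $\alpha\in(0,1]$; Section 6.3 covers $\alpha=0$. The procedures with confidence level $1-\alpha$ form the convex set

$$\mathcal D_\alpha\equiv\Big\{d:\int d(\eta,x)f_\eta(x)\,\mu(dx)\ge 1-\alpha\ \text{ for }\nu\text{-a.e. }\eta\Big\}.$$

For a prior $\pi$, the Bayes expected size and its optimal value are

$$\mathbf R_\pi(d)\equiv\iiint d(\eta,x)f_\theta(x)v_\theta(\eta)\,\mu(dx)\,\nu(d\eta)\,\pi(d\theta),\qquad B(\pi)\equiv\inf_{d\in\mathcal D_\alpha}\mathbf R_\pi(d).$$

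SS write $\mathbf R_\pi(d_\pi)$ for $B(\pi)$.

### 2.1 Assumptions

We keep four of the five assumptions of SS.

1. The measure $\nu$ is finite. Rescaling $v_\theta$ if necessary, we take $\nu(\Theta)=1$.
2. The densities $f_\theta$ have a common support.
3. There is a constant $M$ with $0\le v_\theta(\eta)\le M$ for all $\theta$ and $\eta$.
4. The class Γ consists of the priors $\pi(w)\equiv\sum_{i=1}^p w_i\pi_i$, where $\pi_1,\dots,\pi_p$ are fixed and $w$ ranges over the probability simplex $W\subset\mathbb R^p$.

Put

$$r_\pi(\eta,x)\equiv\frac{\int f_\theta(x)v_\theta(\eta)\,\pi(d\theta)}{f_\eta(x)},$$

with $r_\pi=0$ where the denominator vanishes. This function is nonnegative and affine in $\pi$. Let $T\sim\nu$ and, given $T$, let $X\sim\mathbb P_T$. Tonelli's theorem gives

$$\mathbf R_\pi(d)=\mathbb E[r_\pi(T,X)\,d(T,X)],\qquad \mathbb E[r_\pi(T,X)\mid T]\le M. \tag{1}$$

The identity in (1) is Equation (10) of SS. It is our only use of Assumption 2, so that assumption may fail on any exceptional set that leaves the identity intact. In this notation, $d\in\mathcal D_\alpha$ means that $\mathbb E[d(T,X)\mid T]\ge1-\alpha$ almost surely.

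### 2.2 Bayes-Minimax Duality for a Polytope

The following links the optimal Bayes risks to the Γ-minimax risk. SS state it for any convex class of priors, but their convergence results concern polytopes.

**Theorem 1.** *Under Assumptions 1–4,*

$$\inf_{d\in\mathcal D_\alpha}\,\sup_{\pi\in\Gamma}\mathbf R_\pi(d)=\sup_{\pi\in\Gamma}B(\pi).$$

*Proof.* Deferred to Section 6.1. □

## 3 The Monte Carlo Approximation

Let $\{n_m\}$ and $\{q_m\}$ be strictly increasing sequences of positive integers, and let $K>pM$. The level used in the $m$th simulation is $\alpha_m\in[0,1]$. We allow any sequence with $\alpha_m\to\alpha$, a condition implicit in SS.

A *block* consists of a draw $T\sim\nu$ and $n=n_m$ observations $X_1,\dots,X_n$ that, given $T$, are i.i.d. $\mathbb P_T$. For a block, define

$$S\equiv\frac1n\sum_{k=1}^n\sum_{i=1}^p r_{\pi_i}(T,X_k),\qquad \kappa\equiv\min\{1,K/S\},$$

with $\kappa=1$ if $S=0$. By (1), $S$ is almost surely finite. The weight $\kappa$ is the factor $K_{jm}$ of SS.

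A simulated test is a vector $u\in[0,1]^n$ of acceptance probabilities; write $\bar u$ for the mean of its entries. The cost of $u$ and the set of feasible vectors are

$$c_\pi(u)\equiv\frac1n\sum_{k=1}^n r_\pi(T,X_k)\,u_k,\qquad \mathcal U_m\equiv\{u\in[0,1]^n:\bar u\ge1-\alpha_m\}.$$

For $\pi\in\Gamma$, the definitions give

$$0\le c_\pi(u)\le S,\qquad \kappa S\le K,\qquad (1-\kappa)S=(S-K)^+. \tag{2}$$

The *value* of the block is

$$Z_m(\pi)\equiv\kappa\min_{u\in\mathcal U_m}c_\pi(u)\in[0,K].$$

The $m$th simulation draws $q_m$ independent blocks, the same ones for every $\pi$. Let $\widehat B_m(\pi)$ be the average of their values. This is the quantity $\widehat{\mathbf R}_\pi(d_{\pi,m})$ of SS; see their Equation (69).

**Theorem 2 (Schafer and Stark).** *Under Assumptions 1–4, with probability one,*

$$\lim_{m\to\infty}\ \sup_{\pi\in\Gamma}\big|\widehat B_m(\pi)-B(\pi)\big|=0.$$

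*Proof.* Deferred to Section 6.2. □

**Corollary 1.** *With probability one,*

$$\lim_{m\to\infty}\ \sup_{\pi\in\Gamma}\widehat B_m(\pi)=\inf_{d\in\mathcal D_\alpha}\,\sup_{\pi\in\Gamma}\mathbf R_\pi(d).$$

*Proof.* By Theorem 2 the limit is $\sup_{\pi\in\Gamma}B(\pi)$. Apply Theorem 1. □

## 4 Example: Repeated Draws

SS introduce the simulated problem using a single decision function $d$, so that $u_k=d(T,X_k)$ in every block. Their algorithm and their proof choose $u$ separately in each block, as we do.

On standard Borel spaces the two formulations agree almost surely whenever the law of $(T,X)$ has no atoms, for instance when $\nu$ has none. In that case no pair $(T,X_k)$ occurs in two blocks. Within a block, averaging the entries of $u$ that belong to equal observations changes neither $\bar u$ nor $c_\pi(u)$.

When there are atoms, the theorem must be read block by block. Take $\Theta=\mathcal X=\{0,1\}$, with $\nu$ uniform, $v_\theta\equiv1$ and $\mathbb P_\theta[X=\theta]=2/3$. Let Γ contain only the point mass $\pi$ at zero. Take $\alpha_m=\alpha=1/3$ and $K=2$, so that $\kappa=1$. The confidence set $\{X\}$ shows that $B(\pi)\le1/2$.

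Now let $n_m=m$ and $q_m=4^m$. Each of the four possible blocks with $X_1=\dots=X_n$ is absent from the $m$th simulation with probability at most $\exp\{-(4/3)^m/2\}$. By the Borel-Cantelli lemma, almost surely all four are present for all large $m$. A single function $d$ that is feasible in every block must then be at least $2/3$ everywhere. The smallest simulated risk of such a function is $2/3$ times the average of $S$ over the blocks. Since $S$ is bounded with mean one, this tends to $2/3$, which exceeds $B(\pi)$.

## 5 Conclusion

Convergence of the Monte Carlo MES calculation does not depend on the form of the optimal tests. It holds because risk and coverage are linear in the decision function, and because coverage can be raised slightly at small cost. Thresholds, ties and order statistics play no part. The proof also shows that the second assumption of SS is unnecessary, and that simulations with different indices $m$ may be arbitrarily dependent, so earlier draws can be reused.

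## 6 Supplemental Material: Proofs

### 6.1 Proof of Theorem 1

We use the classical risk-set argument (Blackwell and Girshick, 1954). Von Neumann's minimax theorem says that for nonempty compact convex sets $C,W\subset\mathbb R^p$,

$$\min_{y\in C}\max_{w\in W}w\cdot y=\max_{w\in W}\min_{y\in C}w\cdot y.$$

Let $W$ be the simplex, and let $C$ be the closure of the nonempty convex set

$$\{(\mathbf R_{\pi_1}(d),\dots,\mathbf R_{\pi_p}(d)):d\in\mathcal D_\alpha\}\subset[0,M]^p.$$

By continuity, each minimum over $C$ equals the infimum over this set. The resulting identity is Theorem 1. □

### 6.2 Proof of Theorem 2

We raise coverage by shrinking rejection probabilities. For $a>0$ and $s\ge0$, define the *$(a,s)$-repair* $y'$ of $y\in[0,1]$ by

$$1-y'=\frac{a}{a+s}\,(1-y).$$

Then $y'\in[0,1]$ and $y'\le y+s/a$. The map is affine, so values with mean at least $1-a-s$ are sent to values with mean at least $1-a$.

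**Lemma 1.** *For each $\pi\in\Gamma$, $\ \mathbb E Z_m(\pi)\to B(\pi)$.*

*Proof.* Write $\Delta=|\alpha_m-\alpha|$, and take $m$ large enough that $\alpha_m>0$.

*Upper bound: sample a procedure.* Given $d\in\mathcal D_\alpha$, put $u_k=d(T,X_k)$ and $s=(1-\alpha_m-\bar u)^+$. The entrywise $(\alpha_m,s)$-repair $u'$ of $u$ lies in $\mathcal U_m$. By (2),

$$Z_m(\pi)\le\kappa\,c_\pi(u')\le c_\pi(u)+Ks/\alpha_m.$$

By (1), $\mathbb E c_\pi(u)=\mathbf R_\pi(d)$. Given $T$, the average $\bar u$ has mean at least $1-\alpha$ and variance at most $1/n$, so $\mathbb Es\le\Delta+n^{-1/2}$. Take expectations, then the infimum over $d$:

$$\mathbb E Z_m(\pi)\le B(\pi)+K(\Delta+n^{-1/2})/\alpha_m. \tag{3}$$

*Lower bound: average a solution.* List the vertices of the polytope $\mathcal U_m$ in a fixed order, and let $u^*$ be the first that minimizes $c_\pi$. This is a measurable function of the block, and $Z_m(\pi)=\kappa\,c_\pi(u^*)$. Let $I$ be uniform on $\{1,\dots,n\}$ and independent of the block, so that $(T,X_I)$ has the law of $(T,X)$. Define a decision function $d_m$ by

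$$d_m(T,X_I)=\mathbb E[u^*_I\mid T,X_I].$$

By the tower property, together with (1) and (2),

$$\mathbb E[d_m(T,X_I)\mid T]=\mathbb E[\bar u^*\mid T]\ge1-\alpha_m, \tag{4}$$

$$\mathbf R_\pi(d_m)=\mathbb E[r_\pi(T,X_I)\,u^*_I]=\mathbb E c_\pi(u^*)\le\mathbb E Z_m(\pi)+\mathbb E(S-K)^+. \tag{5}$$

By (4), the $(\alpha,\Delta)$-repair of $d_m$ lies in $\mathcal D_\alpha$. By (1), the repair adds at most $M\Delta/\alpha$ to the risk. Hence

$$B(\pi)\le\mathbb E Z_m(\pi)+\mathbb E(S-K)^++M\Delta/\alpha. \tag{6}$$

It remains to check that $\mathbb E(S-K)^+\to0$. The law of large numbers says that averages of i.i.d. integrable variables converge in $L^1$ to their mean. Given $T=\eta$, $S$ is such an average, with mean at most $pM<K$. So $\mathbb E[(S-K)^+\mid T=\eta]$ tends to zero. It is at most $pM$, so its integral against $\nu$ also tends to zero. The lemma now follows from (3) and (6). □

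Fix $\pi\in\Gamma$. The difference $Y_m\equiv\widehat B_m(\pi)-\mathbb EZ_m(\pi)$ is an average of $q_m\ge m$ independent centered variables, each bounded by $K$ in absolute value. In the fourth power of their sum, at most $3q_m^2$ terms have nonzero expectation. Therefore

$$\mathbb E\sum_mY_m^4\le\sum_m 3K^4/q_m^2<\infty,$$

and $Y_m\to0$ almost surely. By Lemma 1, $\widehat B_m(\pi)\to B(\pi)$ almost surely. With probability one, this holds simultaneously for all $\pi(w)$ with $w$ rational.

Finally,

$$Z_m(\pi(w))=\min_{u\in\mathcal U_m}\sum_i w_i\,\kappa\,c_{\pi_i}(u),\qquad B(\pi(w))=\inf_{d\in\mathcal D_\alpha}\sum_i w_i\,\mathbf R_{\pi_i}(d).$$

Both are infima of linear functions of $w$ with coefficients in $[0,K]$. So $\widehat B_m-B$ is $2K$-Lipschitz in $w$ for the $\ell^1$ norm. For every $\epsilon>0$, the simplex $W$ has a finite $\epsilon$-net of rational points. On the event of probability one just described, it follows that

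$$\limsup_{m\to\infty}\ \sup_{\pi\in\Gamma}\big|\widehat B_m(\pi)-B(\pi)\big|\le2K\epsilon\quad\text{for every }\epsilon>0,$$

which is Theorem 2. □

### 6.3 The Degenerate Level α = 0

Only the repairs in Lemma 1 used $\alpha>0$. If $\alpha=0$, then $B(\pi)=\mathbb E r_\pi(T,X)$, and the choice $u=(1,\dots,1)$ gives $\mathbb EZ_m(\pi)\le B(\pi)$. In the other direction, (4) gives, for every $t>0$,

$$B(\pi)-\mathbf R_\pi(d_m)=\mathbb E\big[r_\pi(T,X)\,(1-d_m(T,X))\big]\le t\alpha_m+\mathbb E\,(r_\pi(T,X)-t)^+.$$

Combine this with (5), and let $m\to\infty$ and then $t\to\infty$. Lemma 1 follows, and the rest of the proof is unchanged. □
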